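\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\NEgap}{\text{NE-gap}}
\newcommand{\Agap}{\text{A-gap}}

\begin{document}
\title{The Complexity of Equilibria in Partially Observable Markov Potential Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This letter determines the complexity of finding equilibria in partially observable Markov potential games. Optimal team policies are NEXP-hard to find, so learning methods aim for equilibria instead. Our main result is that finding a policy whose advantages are all at most $\varepsilon$ is EXP-complete, even for two agents with identical rewards and an inverse-polynomial $\varepsilon$. This is the condition through which natural policy gradient methods are analyzed. Finding an exact Nash equilibrium is EXP-complete as well, so neither problem has a polynomial-time algorithm, unconditionally. In contrast, making the ex-ante Nash gap inverse-polynomially small is PSPACE-complete, as it is for one agent. All three problems are PSPACE-complete when information is shared with a fixed delay. The lower bound comes from a team game in which every approximate equilibrium contains a probabilistically checkable proof of each prefix of an exponentially long computation. As a consequence, unless PSPACE $=$ EXP, policy gradient methods cannot make all advantages small in a number of iterations that is polylogarithmic in the exploration coefficient and polynomial in the other parameters.
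\end{abstract}

\section{Introduction}
Teams of robots, sensors or network nodes often act on private observations of a common environment. The standard model for them is the decentralized partially observable Markov decision process (Dec-POMDP). Optimal control is PSPACE-complete for one agent \cite{PT} and NEXP-complete for two \cite{BGIZ}. There are two common responses. One is to share information, which allows dynamic programming over the common history \cite{NMT}. The other is to settle for a Nash equilibrium (NE), as in alternating best response \cite{Nair}. It is natural to ask how much of the difficulty the second response removes.

The setting for this question is the class of partially observable Markov potential games (POMPGs), which contains all Dec-POMDPs. Under full observation, gradient and best-response methods find approximate NE efficiently \cite{Leo,Zhang,Song}. Under partial observation, guarantees are known under observability with information sharing \cite{LZ} and under filter stability \cite{JK,SM}. Yang and Doan \cite{YD} analyze a natural policy gradient (NPG) method over internal states. They bound the Nash gap by the largest advantage and then show that this advantage decreases. Their number of iterations is proportional to $M$, the inverse of the smallest visitation probability of an internal state, which grows exponentially with the memory length. To our knowledge, the best lower bound for equilibria of POMPGs is the PSPACE-hardness inherited from one agent. EXP-hardness is known for zero-sum games with private information \cite{FKS}, but it relies on opposed interests. Agents with a common reward can agree on a wrong answer that neither gains from correcting alone.

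To rule out such agreements, we build a game that rewards the agents for extending a verified computation by one step. Each prefix carries its own locally checkable proof, so a wrong prefix cannot be stable. The algebraic tools are those of \cite{BFL,Shen,RS}. Proofs that are updated along a computation appear in \cite{NPR}, and they give cryptographic hardness of local search in \cite{BG}. Locally checkable proofs were used for general-sum equilibria in \cite{Rub}, and quadratic imitation payoffs for potential games in \cite{BR}.

\noindent\textbf{Main Contributions.} We prove the classification in Table~\ref{tab}. Its central entry is that making all advantages at most $\varepsilon$ is EXP-complete for two agents with identical rewards, with $1/\varepsilon$ polynomial in the input size. The same construction shows that exact NE are EXP-complete. We also show that the dependence on $M$ in advantage-based analyses cannot be made polylogarithmic unless PSPACE $=$ EXP. The upper bounds follow from standard improvement and dynamic programming arguments, and we include them to complete the classification.

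\begin{table}[t]
\centering
\caption{Each problem is complete for the class shown.}
\label{tab}
\begin{tabular}{lcc}
\hline
Goal & One agent, or & General\\
($1/\varepsilon$ polynomial) & fixed-delay sharing & POMPG\\
\hline
Nash gap $\le\varepsilon$ & PSPACE & PSPACE\\
All advantages $\le\varepsilon$ & PSPACE & EXP\\
Exact NE & PSPACE & EXP\\
\hline
\end{tabular}
\end{table}

\section{Problem Formulation}
\subsection{POMPGs and information sharing}
A game $\mathcal G$ has $n$ agents, finite sets $\mathcal X,\mathcal Y_i,\mathcal U_i$ of states, observations and actions, an initial distribution, a transition kernel $P$, observation kernels $\Omega_i$, and rewards $r_i:\mathcal X\times\mathcal U\to[0,1]$. All of these are given as explicit tables of rational numbers. The horizon $H$ is given in unary. Discounting is discussed in Remark~\ref{rem:disc}.

At time $k$, agent $i$ knows its history $h_i^k=(y_i^0,u_i^0,\dots,y_i^k)$. Under \emph{sharing with delay $\Delta\ge1$}, the history also contains the record $c^k$ of all agents' observations and actions up to time $k-\Delta$. A policy $\pi_i$ maps histories to distributions over $\mathcal U_i$, and
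\[
J_i(\pi)=\E^\pi\Big[\sum_{k=0}^{H-1}r_i(x^k,u^k)\Big].
\]
The game is a POMPG if it comes with a table $\phi$ such that $\Phi(\pi)=\E^\pi[\sum_k\phi(x^k,u^k)]$ satisfies
\begin{equation}
J_i(\pi_i',\pi_{-i})-J_i(\pi)=\Phi(\pi_i',\pi_{-i})-\Phi(\pi)
\label{eq:pot}
\end{equation}
for all $i,\pi,\pi_i'$. Identical rewards give a POMPG with $\phi=r_i$.

\subsection{Equilibrium Problems}
A history $h_i$ is \emph{feasible} against $\pi_{-i}$ if some policy of agent $i$ gives it positive probability. By perfect recall, the conditional law of the play given $h_i$ is the same for all such policies. Hence the expected remaining reward $Q_i^\pi(h_i,u_i)$ is well defined, and so is the advantage
\[
A_i^\pi(h_i,u_i)=Q_i^\pi(h_i,u_i)-\sum_{u}\pi_i(u|h_i)Q_i^\pi(h_i,u).
\]
We define
\begin{align*}
\NEgap(\pi)&=\max_i\max_{\pi_i'}\big(J_i(\pi_i',\pi_{-i})-J_i(\pi)\big),\\
\Agap(\pi)&=\max_i\ \max_{h_i\text{ feasible}}\ \max_{u_i}A_i^\pi(h_i,u_i).
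\end{align*}
A small $\Agap$ is approximate sequential rationality. The gain from any deviation that starts at a feasible history is the expected sum of the advantages along its path. It is therefore at most $H\cdot\Agap(\pi)$. In particular, $\NEgap(\pi)\le H\cdot\Agap(\pi)$.

We consider three problems, with $1/\varepsilon$ a positive integer given in unary.
\begin{itemize}
\item \textsc{Approx-NE}: find $\pi$ with $\NEgap(\pi)\le\varepsilon$.
\item \textsc{Seq-NE}: find $\pi$ with $\Agap(\pi)\le\varepsilon$.
\item \textsc{Exact-NE}: find $\pi$ with $\NEgap(\pi)=0$.
\end{itemize}

Policies are exponentially long, so we measure the cost of evaluating them. A problem is \emph{in} PSPACE (or EXP) if a machine with these resources, given an instance and a history, outputs the action distribution of one fixed solution. A problem is \emph{hard} for a class if every language in the class has a polynomial-time reduction of the following form. It maps a word to an instance, together with a first observation $y^*$ and an action $u^*$ of one agent. \emph{Every} solution plays $u^*$ after $y^*$ with probability at least $2/3$ if the word is in the language, and at most $1/3$ otherwise. Thus hardness concerns a single decision, and randomized solutions are allowed.

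\section{A Self-Certifying Team Game}
We construct the hard game in three steps. We encode a computation by polynomials, define a potential that rewards verified encodings, and let two agents play this potential.

\subsection{Encoding the computation}
Fix a language in EXP, a one-tape Turing machine that decides it, and an input word. In this section, ``polynomial size'' refers to the length of this word. Choose an even $\ell$ of polynomial size and put $N=2^{\ell/2}$. We may assume that the machine halts in fewer than $N-1$ steps on a tape of $N+1$ cells, whose end cells are blank and never visited. It then stays idle, with its verdict in a fixed cell.

Let $\F$ be the field with $p$ elements, for a prime $p$ chosen below. Encode cell contents, including the head state, as elements of $\F$, with $0$ for a blank. Let $\sigma=(\sigma_c)_{0\le c<2^\ell}$ be the concatenation of the successive configurations, cut to length $2^\ell$. The verdict is $\sigma_{c^*}$ for a known index $c^*$. We have $\sigma=\Lambda(\sigma)$, where
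\begin{equation}
\Lambda(\sigma)_c=\sigma^{\rm in}_c+g(\sigma_{c-N-2},\sigma_{c-N-1},\sigma_{c-N}).
\label{eq:Lambda}
\end{equation}
Here $\sigma^{\rm in}$ is the first configuration padded with zeros, and entries with negative index are $0$. The polynomial $g$ has constant degree, interpolates the local rule of the machine, and satisfies $g(0,0,0)=0$.

Let $[\,\cdot\,]_{<\tau}$ set all entries of index at least $\tau$ to zero. Entry $c$ of \eqref{eq:Lambda} depends only on earlier entries. Induction on $c$ therefore gives, for every sequence $\sigma'$ over $\F$,
\begin{equation}
\begin{gathered}
\sigma'=[\Lambda(\sigma')]_{<\tau}\iff\sigma'=[\sigma]_{<\tau},\\
[\Lambda([\sigma]_{<\tau})]_{<\tau+1}=[\sigma]_{<\tau+1}.
\end{gathered}
\label{eq:fix}
\end{equation}
The first line certifies a prefix without reference to any other prefix. The second line extends it.

We identify indices with points of $\{0,1\}^\ell\subset\F^\ell$. A \emph{circuit} with parameter $\tau\in\{0,\dots,2^\ell-1\}$ is a list of functions $f_0,\dots,f_G:\F^\ell\to\F$. The function $f_0$ is the input. Every other function is given by a \emph{rule} of one of three kinds:
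\begin{itemize}
\item a constant, a bit $\tau_i$, or a coordinate $z_i$;
\item the sum or product of two earlier functions;
\item an earlier function with one coordinate fixed to $0$ or $1$.
\end{itemize}
The earlier functions used in a rule are its \emph{parents}.

\begin{lem}\label{lem:circuit}
There are a circuit and an integer $d\ge\ell$, with $G$ and $d$ of polynomial size and independent of $p$, such that the following hold for every $\tau$.

(i) For any input $f_0$, with restriction $\sigma'$ to $\{0,1\}^\ell$, the functions $f_{G-1}$ and $f_G$ are the multilinear extensions of $[\Lambda(\sigma')]_{<\tau}$ and $[\Lambda(\sigma')]_{<\tau+1}$.

(ii) If $f_0$ is multilinear, every $f_j$ has total degree at most $d$.

\noindent The circuit can be constructed in polynomial time.
\end{lem}

Let $f_{\tau,0},\dots,f_{\tau,G}$ be the functions obtained when the input is the multilinear extension of $[\sigma]_{<\tau}$. By \eqref{eq:fix},
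\begin{equation}
f_{\tau,G-1}=f_{\tau,0},\qquad f_{\tau,0}=f_{\tau-1,G}\quad(\tau\ge1).
\label{eq:true}
\end{equation}
We give $(\tau,0)$ the rule ``copy $(\tau-1,G)$'' for $\tau\ge1$, and we give $(0,0)$ the rule ``constant $0$''.

\subsection{Tests and switches}
Set
\begin{equation}
m=4(G+1)(2d+3),\quad b=\frac{1}{10^4m^4},\quad\gamma=\frac{b^2}{128m^2},
\label{eq:par}
\end{equation}
and let $p$ be the least prime above $1/b$.

Order the pairs $s=(\tau,j)$ lexicographically. The pairs with a given $\tau$ form \emph{block} $\tau$. For each $s$ we introduce a \emph{table}, with one variable for each point of $\F^\ell$, and one further variable called a \emph{switch}. All variables take values in $\F$. The \emph{correct} value of the entry of table $s$ at $z$ is $f_s(z)$.

A \emph{mixed assignment} $\mu$ gives each variable $v$ a distribution $\mu_v$ on $\F$. Each read of $v$ returns a fresh sample from $\mu_v$. A switch is \emph{on} if its value is nonzero, and $\rho_s$ is the probability that switch $s$ is on.

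Every test uses independent uniform points $z,z'\in\F^\ell$. The \emph{decoded value} of a table $f$ at a point $\bar z$ is
\begin{equation}
\sum_{\kappa=1}^{d+1}(-1)^{\kappa+1}\binom{d+1}{\kappa}f(\bar z+\kappa z').
\label{eq:decode}
\end{equation}
It equals $f(\bar z)$ when $f$ is a polynomial of degree at most $d$. Each test compares the entry of one table at $z$ with another value, and rejects if they differ.
\begin{itemize}
\item The \emph{line test} of $s$ uses the decoded value of $s$ at $z$.
\item The \emph{rule test} of $s$ uses the rule of $s$ at $z$, evaluated on decoded values of its parents. Each distinct parent is decoded once.
\item The \emph{closing test} of $(\tau,0)$ uses the decoded value of $(\tau,G-1)$ at $z$.
\end{itemize}
A test makes at most $2d+3$ reads, and each read is at a uniformly distributed point of its table. A test accepts if all its reads return correct values, by Lemma~\ref{lem:circuit} and \eqref{eq:true}.

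The \emph{window} $W_s$ of $s=(\tau,j)$ consists of block $\tau-1$, if $\tau\ge1$, and the pairs $(\tau,j')$ with $j'<j$. The \emph{cost} $C_s(\mu)$ is the weighted sum of the rejection probabilities of these tests:
\begin{enumerate}
\item the line test of each table in $W_s$, with weight $1$;
\item the rule test of each table in $W_s$, with weight $1/(4m)$, except that $(\tau-1,0)$ gets its closing test instead;
\item the rule test of $s$ itself, with weight $b/4$.
\end{enumerate}
The first two groups read only tables in $W_s$. The three groups together make at most $m$ reads, and each table is read in at most $m$ of the costs. The potential is
\begin{equation}
\Psi(\mu)=\sum_s\rho_s\big(b-C_s(\mu)\big).
\label{eq:Psi}
\end{equation}
A switch that is on earns the bonus $b$, pays for errors in its window, and pulls the next table toward the values given by its rule.

Let $w_v=p^\ell$ for table entries and $w_v=1$ for switches, and let $e_a$ be the point mass at $a$. We call $\mu$ \emph{stationary} if
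\begin{equation}
w_v\,\langle\nabla_{\mu_v}\Psi(\mu),\,e_a-\mu_v\rangle\le\gamma\quad\text{for all }v\text{ and }a\in\F.
\label{eq:stat}
\end{equation}
Let $v^*$ be the entry of the last table at $c^*$. Its correct value is the verdict $\sigma_{c^*}$.

\subsection{The two-agent game}
For $\omega=(\tau,z,z')$, list the switches of block $\tau$ and all reads made in the costs $C_{(\tau,0)},\dots,C_{(\tau,G)}$. We call the items of this list \emph{slots}, and write $v_1(\omega),\dots,v_q(\omega)$ for their variables. The list has the same form for all $\tau\ge1$. We keep that form for $\tau=0$, taking $\tau-1$ modulo $2^\ell$ and ignoring the values in the extra slots.

Given a value for each slot, let $R_\omega$ be the sum, over the switches of block $\tau$ that are on, of $b$ minus the weights of their rejecting tests. It has at most $q$ summands, one for each switch or test, and each lies in $[-1,1]$. We extend $R_\omega$ multilinearly to $q$-tuples of distributions. Then $|R_\omega|\le q$, and for uniform $\omega$,
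\begin{equation}
\Psi(\mu)=2^\ell\,\E\big[R_\omega(\mu_{v_1(\omega)},\dots,\mu_{v_q(\omega)})\big].
\label{eq:PsiR}
\end{equation}

Algorithm~\ref{alg} describes the game. Both action sets are $\F$, and nothing is shared. The parameters are
\begin{gather*}
K=\lceil32pq^7/\gamma^2\rceil,\quad L=\lceil16Kq/\gamma\rceil,\quad Z=q+Kqp,\\
H=\ell+qL+2,\quad\varepsilon=\lceil64qLZH/\gamma\rceil^{-1},\\
\xi=\varepsilon\,2^{-\ell}p^{-2\ell}/(2q).
\end{gather*}

\begin{algorithm}[t]
\caption{One Episode of the Team Game}
\label{alg}
\DontPrintSemicolon
With probability $\xi$, run the \emph{read-out branch} instead of the lines below: show agent 2 the question $\bot$ at time $0$, ask agent 1 the question $v^*$, and pay $1$ if agent 2's first action equals a random entry of agent 1's list\;
Draw $\omega$ and a hidden slot $l$ uniformly\;
Ask agent 1 the question $v_l(\omega)$ and agent 2 the question $\omega$, one coordinate per step\;
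Agent 1 answers with a list of $L$ symbols, one per step; let $\nu$ be its empirical distribution\;
Meanwhile, agent 2 answers with $q$ such lists, with empirical distributions $\lambda=(\lambda_1,\dots,\lambda_q)$\;
Pay both agents $(\Theta+Z)/(2Z)$, where $\Theta\in[-Z,Z]$ is an unbiased estimate of $R_\omega(\lambda)-Kq\|\lambda_l-\nu\|_2^2$\;
\end{algorithm}

The agents observe nothing except their questions, and actions outside their answers have no effect. The only reward is paid at the last step.

We now check that polynomially many states suffice. At time $0$, agent 1 sees the index $j$ of its variable and whether it is a switch. Both are determined by $l$. The environment then draws the triples $(\tau_i,z_i,z_i')$ one at a time, least significant bit first, and shows them to agent 2. It shows agent 1 the matching bit of the block index and the matching coordinate of the point, with coordinate $0$ for a switch. These depend only on $l$, $i$, the current triple, and a borrow bit for $\tau-1$.

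To estimate $R_\omega(\lambda)$, the environment secretly picks one summand at time $0$. It evaluates this summand on an independent random entry of each relevant list, and multiplies by the number of summands. This needs one stored triple, a flag for $\tau=0$, a list position, a switch value and three running sums. To estimate the squared distance, it secretly picks a uniform $a\in\F$ and computes $p(\lambda_l(a)-\nu(a))^2$ with two counters. Including the clock, the state has a constant number of registers of polynomial range. Hence the tables of the game can be written in polynomial time, and $H$ and $1/\varepsilon$ have polynomial size.

\section{Main Results}
\begin{thm}\label{thm}
The following hold for POMPGs.

(a) \textsc{Seq-NE} and \textsc{Exact-NE} are EXP-complete. They are EXP-hard already for two agents with identical rewards and total reward in $[0,1]$.

(b) \textsc{Approx-NE} is PSPACE-complete.

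(c) With one agent, or under sharing with any fixed delay, all three problems are PSPACE-complete.
\end{thm}

\begin{remark}
Since P $\ne$ EXP, part (a) excludes polynomial-time algorithms without any complexity assumption. Its proof also covers NE-gaps that are exponentially small rather than zero. In terms of complexity classes, private information adds nothing to the cost of a small average incentive to deviate. It raises the cost of a small incentive at every history from PSPACE to EXP, and fixed-delay sharing removes this increase.
\end{remark}

\begin{remark}
Classical hardness proofs for local search give earlier gates of a computation more weight than later ones \cite{SY}. Here there are exponentially many gates, while probabilities are only singly exponentially small. Most consecutive weights would then have ratio exponentially close to one, and the resulting incentives would be far below $\varepsilon$. In \eqref{eq:Psi} all blocks have the same weight. The computation moves forward because only a correct prefix can earn the bonus.
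\end{remark}

\begin{remark}\label{rem:disc}
The lower bounds carry over to the discounted model of \cite{YD}. One moves to an absorbing state after the reward and takes $\beta=1-1/H$, which multiplies every gain by a factor in $[1/4,1]$. We do not know whether \textsc{Seq-NE} remains EXP-hard for constant $\varepsilon$ when the total reward lies in $[0,1]$.
\end{remark}

\subsection{Proof of Theorem \ref{thm}}
The proof uses four more lemmas, which are proved in the Appendix together with Lemma~\ref{lem:circuit}. The first says that a window of small cost is nearly correct, whatever the other tables contain.

\begin{lem}\label{lem:sound}
If $C_s(\mu)\le2b$, then a read at a uniform point of any table in $W_s$ is incorrect with probability at most $1/(8m)$.
\end{lem}

\begin{lem}\label{lem:prop}
If $\mu$ is stationary, then every entry of every table is incorrect with probability at most $b/(4m)$.
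\end{lem}

To \emph{overwrite} a position with $a$, an agent draws its whole answer as its policy prescribes and then replaces the symbol at that position by $a$. The answer to $\bot$ is agent 2's first action. Call a policy $\pi$ \emph{stable} if, conditional on any question, no overwrite raises the expected reward by more than $H\varepsilon$.

\begin{lem}\label{lem:two}
Let $\pi$ be stable, and let $\mu_v$ be the mean of $\nu$ when agent 1 is asked $v$. Then $\mu$ is stationary.
\end{lem}

\begin{lem}\label{lem:upper}
All the membership claims of Theorem~\ref{thm} hold.
\end{lem}

\noindent\textbf{Proof of Theorem \ref{thm}}: By Lemma~\ref{lem:upper}, only hardness remains. For (a), we use the game of Algorithm~\ref{alg}.

An overwrite is a deviation that starts once the question has been received. Hence $\Agap(\pi)\le\varepsilon$ implies that $\pi$ is stable. Moreover, every question has probability at least $\xi$, whatever the policies are. An agent may overwrite on one question only, so $\NEgap(\pi)\le\xi\varepsilon$ also implies that $\pi$ is stable.

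Let $\pi$ be stable. By Lemmas~\ref{lem:two} and~\ref{lem:prop},
\[
\mu_{v^*}(\sigma_{c^*})\ge1-\frac{b}{4m}\ge\frac34.
\]
After $\bot$, the first action $a$ earns $\mu_{v^*}(a)$ in expectation. Overwriting it with $\sigma_{c^*}$ therefore gains at least $\frac12\big(1-\pi_2(\sigma_{c^*}|\bot)\big)$. Stability gives
\[
\pi_2(\sigma_{c^*}|\bot)\ge1-2H\varepsilon\ge\frac23.
\]
Taking $y^*=\bot$ and the accepting symbol as $u^*$ proves (a).

For (b) and (c), one agent suffices, and we can add passive agents if desired. We use the following theorem of \cite{CFLS}. Every language in PSPACE has a debate of polynomial length, between a player and a uniformly random opponent, whose polynomial-time verifier uses logarithmically many coins and reads a constant number of bits of the debate. The optimal acceptance probability is at least $\alpha_1$ for words in the language and at most $\alpha_0$ otherwise, for constants $\alpha_0<\alpha_1$.

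Let the agent play this debate, while the hidden state holds the verifier's coins and the bits that it needs. The reward is the verdict. The agent's first action is either to enter the debate or to take $(\alpha_0+\alpha_1)/2$. The wrong choice loses at least $(\alpha_1-\alpha_0)/2$. If $\NEgap(\pi)\le(\alpha_1-\alpha_0)/6$, it therefore has probability at most $1/3$. Since $\NEgap\le H\cdot\Agap$, all three problems are PSPACE-hard. \hfill$\blacksquare$

\section{Consequences for Policy Gradient Methods}
Consider a deterministic method that keeps tables indexed by histories or internal states, with polynomially many bits per entry. Call it \emph{space-efficient} if each entry of each iterate, including its action probabilities, can be computed in polynomial space from the game and oracle access to the earlier iterates. Exact advantages can be computed in this way, by summing over trajectories. The definition thus covers the NPG update of \cite{YD}, projected and entropy-regularized policy gradient, and alternating best response, when they are run with polynomial precision.

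In the game of Algorithm~\ref{alg}, let each agent's internal state be its sequence of observations. Every such sequence that can occur has probability at least $\xi$ under every policy. The exploration coefficient thus satisfies $M\le H/\xi$, and $\log M$ has polynomial size.

\begin{cor}
Suppose that a space-efficient method, on all two-agent identical-reward games with observation sequences as internal states, produces an iterate whose internal-state advantages are all at most $\varepsilon$ within $\mathrm{poly}(|\mathcal G|,H,1/\varepsilon,\log M)$ iterations. Then PSPACE $=$ EXP. The same conclusion holds if a space-efficient method over full histories reaches $\Agap\le\varepsilon$ within $\mathrm{poly}(|\mathcal G|,H,1/\varepsilon)$ iterations.
\end{cor}

\noindent\textbf{Proof}: Run the method on the game of Algorithm~\ref{alg}. A policy that depends only on observations does not react to its own past actions. Its internal-state advantages during the answer are therefore exactly the gains from overwrites. So in both cases the promised iterate is stable.

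Polynomially many iterations can be evaluated by a recursion of polynomial depth, which uses polynomial space. Within the same space, we can find the first iterate that meets the advantage bound and read $\pi_2(\cdot|\bot)$. This decides the given language in EXP. \hfill$\blacksquare$

For one agent with full histories, $H$ rounds of policy iteration reach $\Agap=0$, however rare the histories are. For any number of agents, the proof of Lemma~\ref{lem:upper} reaches $\NEgap\le\varepsilon$ in $nH/\varepsilon$ rounds. Hence, unless PSPACE $=$ EXP, a general Nash gap bound that is polylogarithmic in $M$ cannot be obtained by controlling the largest advantage.

\section{Appendix}
\subsection{Proof of Lemma \ref{lem:circuit}}
Number the bits from $0$, least significant first. For $i_0\in\{0,\ell/2\}$, define
\[
(S_{i_0}f)(z)=\sum_{i\ge i_0}z_i\Big(\prod_{i_0\le i'<i}(1-z_{i'})\Big)f^{(i)}(z),
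\]
where $f^{(i)}$ is $f$ with $z_i$ fixed to $0$ and $z_{i_0},\dots,z_{i-1}$ fixed to $1$. On $\{0,1\}^\ell$ this is binary subtraction. That is, $(S_{i_0}f)(c)=f(c-2^{i_0})$ if $c\ge2^{i_0}$, and the value is $0$ otherwise. The three arguments of $g$ in \eqref{eq:Lambda} are thus given by $S_0^2S_{\ell/2}f_0$, $S_0S_{\ell/2}f_0$ and $S_{\ell/2}f_0$.

Let $\mathrm{eq}(a,a')=aa'+(1-a)(1-a')$. On $\{0,1\}^\ell$, the product $\prod_i\mathrm{eq}(z_i,c_i)$ is the indicator of $z=c$. The sequence $\sigma^{\rm in}$ is a linear combination of polynomially many such indicators. The indicator of $z<\tau$ is
\[
\sum_i(1-z_i)\tau_i\prod_{i'>i}\mathrm{eq}(z_{i'},\tau_{i'}),
\]
and adding the indicator of $z=\tau$ gives that of $z<\tau+1$. Combining these, we obtain two functions that agree on $\{0,1\}^\ell$ with the two sequences in (i).

Finally, as in \cite{Shen}, we apply
\[
f\mapsto(1-z_i)f|_{z_i=0}+z_if|_{z_i=1}
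\]
to both functions, for every $i$ in turn. This preserves the values on $\{0,1\}^\ell$ and makes the functions multilinear. Listing the two results last proves (i).

The circuit has polynomially many rules, and $p$ affects only the values of its constants. It consists of a constant number of stages: shifts, indicators, the polynomial $g$, masking and linearization. Each stage multiplies the degree by a constant or adds $O(\ell)$ to it. Hence (ii) holds with some $d=O(\ell)$. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:sound}}
We use the low-degree test of Rubinfeld and Sudan \cite{RS}. Let $p>2\ell d$ be prime, and suppose that $f:\F^\ell\to\F$ fails the line test with probability $\delta<1/(2(d+2)^2)$. Then $f$ differs from some polynomial of total degree at most $d$ on at most a $2\delta$ fraction of the points.

Let $s=(\tau,j)$. Since $C_s(\mu)\le2b$, the rejection probabilities of the tests in the first two groups sum to at most $8mb$. Draw each variable once from $\mu$, independently, and let $S$ be the same sum for the resulting deterministic tables. When $z'\ne0$, the reads of a test are at distinct variables, so they have the same law as fresh samples. Therefore
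\[
\E[S]\le8mb+mp^{-\ell}\le9mb.
\]
By Markov's inequality and \eqref{eq:par},
\begin{equation}
\Pr\Big[S>\frac1{32m^2}\Big]\le288m^3b\le\frac1{16m}.
\label{eq:markov}
\end{equation}

Suppose that $S\le1/(32m^2)$. By the low-degree test, each drawn table $s'\in W_s$ differs from a polynomial $\tilde f_{s'}$ of degree at most $d$ on at most a $1/(16m^2)$ fraction of the points. Replace the tables by these polynomials. Every read is at a uniform point, so each test in the second group now rejects with probability at most
\[
\frac1{32m^2}+\frac{m}{16m^2}<\frac12.
\]
Decoding is exact on these polynomials. Hence each such test compares two polynomials of degree at most $2d$ at a uniform point. By the Schwartz--Zippel lemma, distinct polynomials of this degree differ on a fraction at least $1-2d/p>1/2$ of the points. So every tested identity holds everywhere.

If $\tau\ge1$, the polynomials of block $\tau-1$ are thus a run of the circuit with $\tilde f_{\tau-1,0}=\tilde f_{\tau-1,G-1}$. By Lemma~\ref{lem:circuit}(i) and \eqref{eq:fix}, $\tilde f_{\tau-1,0}=f_{\tau-1,0}$. The remaining rules then give $\tilde f_{s'}=f_{s'}$ for all $s'\in W_s$, in increasing order. If $\tau=0$, the rules alone give this conclusion.

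Together with \eqref{eq:markov}, this shows that a read at a uniform point is incorrect with probability at most $1/(16m^2)+1/(16m)\le1/(8m)$. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:prop}}
Call $s$ \emph{sound} if $C_s(\mu)\le2b$. Applying \eqref{eq:stat} to switch $s$, with $a=0$ and with $a=1$, gives
\begin{equation}
\rho_s(C_s-b)\le\gamma,\qquad(1-\rho_s)(b-C_s)\le\gamma.
\label{eq:switch}
\end{equation}
In particular, $\rho_s\le\gamma/b$ whenever $s$ is not sound.

Let $v$ be a table entry with correct value $a^*$, and let $a\ne a^*$. Define
\[
D_s(v,a)=p^\ell\langle\nabla_{\mu_v}C_s,\,e_a-e_{a^*}\rangle.
\]
Each read of the table of $v$ falls on $v$ with probability $p^{-\ell}$. Hence $D_s(v,a)$ is a sum with one term for each read of that table in $C_s$. The term is the weight of the test times the increase in its rejection probability when this read returns $a$ instead of $a^*$, conditional on the read falling on $v$. It follows that $|D_s(v,a)|\le m$. Also, $D_s(v,a)=0$ unless the table of $v$ is in $W_s\cup\{s\}$.

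We claim that if $s$ is sound and the table of $v$ is in $W_s\cup\{s\}$, then
\begin{equation}
D_s(v,a)\ge b/8.
\label{eq:force}
\end{equation}

First let the table be in $W_s$, and consider a read in its line test. Conditional on the point of this read, each other point of the test is uniform. By Lemma~\ref{lem:sound}, the other reads are all correct with probability at least $7/8$. In that case the test accepts $a^*$ and rejects $a$, because the coefficients in \eqref{eq:decode} are nonzero in $\F$. So each read of the line test contributes at least $7/8-1/8=3/4$. There are at most $m$ other reads of this table, each in a test of weight at most $1/(4m)$. Thus $D_s(v,a)\ge1/2$.

Next let the table be $s$. It is read only once in $C_s$, at the point $z$ in its own rule test. Conditional on $z$, the other reads of this test are at uniform points of tables in $W_s$. The same argument gives $D_s(v,a)\ge\frac34\cdot\frac b4$. This proves \eqref{eq:force}.

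We now prove the lemma by induction on $s$. Assume that it holds for all tables before $s$. These include the tables of $W_s$, and for the first table the assumption is vacuous. A test accepts when all its reads are correct, so
\[
C_s(\mu)\le m\cdot\frac b{4m}+\frac b4=\frac b2.
\]
Hence $s$ is sound, and \eqref{eq:switch} gives $\rho_s\ge1/2$.

Let $v$ be an entry of table $s$, and let $a\ne a^*$. Consider the sum $\sum_{s'}\rho_{s'}D_{s'}(v,a)$. By \eqref{eq:force}, the term $s'=s$ is at least $b/16$, and the other sound terms are nonnegative. At most $m$ unsound terms are nonzero, and each is at least $-m\gamma/b$. Therefore
\[
\sum_{s'}\rho_{s'}D_{s'}(v,a)\ge\frac b{16}-\frac{m^2\gamma}b\ge\frac b{32}.
\]
Applying \eqref{eq:stat} to $v$ in the direction of $a^*$ yields
\[
\gamma\ge\sum_{a\ne a^*}\mu_v(a)\sum_{s'}\rho_{s'}D_{s'}(v,a)\ge\frac b{32}\big(1-\mu_v(a^*)\big).
\]
Thus $1-\mu_v(a^*)\le32\gamma/b\le b/(4m)$, which completes the induction. \hfill$\blacksquare$

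\subsection{Proof of Lemma \ref{lem:two}}
Conditional on the question $v^*$, the read-out branch has probability at most $\varepsilon\le1/2$. No other question of the main branch occurs in the read-out branch. So, conditional on a question and on the main branch, an overwrite raises the expected reward by at most $2(H\varepsilon+\varepsilon)\le4H\varepsilon$. It therefore raises $\E[\Theta]$ by at most $8ZH\varepsilon\le\gamma/(8qL)$. From now on we condition on the main branch. Put $\eta=\gamma/(4q)$, and note that $2K/L\le\gamma/(8q)$.

Suppose that a uniformly random position of a list with empirical distribution $\nu$ is overwritten with $a$. Then $\nu$ changes by a vector with mean $(e_a-\nu)/L$ and squared norm at most $2/L^2$.

Let $\partial_{l,a}R_\omega(\lambda)$ be the change in $R_\omega(\lambda)$ when $\lambda_l$ is replaced by $e_a$. Given $\omega$, agent 2 regards each slot as the hidden one with probability $1/q$. Given the questions, the two answers are independent. Apply the random overwrite to list $l$ of agent 2, expand the square, and multiply by $L$. With $v=v_l(\omega)$, we get for all $\omega,l,a$ that
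\begin{equation}
\E\big[\partial_{l,a}R_\omega(\lambda)-2K\langle\lambda_l-\mu_v,e_a-\lambda_l\rangle\,\big|\,\omega\big]\le\eta.
\label{eq:ag2}
\end{equation}
Write $\E_v$ for expectation conditional on $v_l(\omega)=v$, with $l$ and $\omega$ random. The same deviation by agent 1 gives
\begin{equation}
2K\,\E_v\langle\lambda_l-\nu,\,e_a-\nu\rangle\le\eta.
\label{eq:ag1}
\end{equation}
Given $v$, the vector $\nu$ has mean $\mu_v$ and is independent of $(\omega,l,\lambda)$. Moreover,
\[
\langle\lambda_l-\nu,e_a-\lambda_l\rangle=\langle\lambda_l-\nu,e_a-\nu\rangle-\|\lambda_l-\nu\|_2^2.
\]
Averaging \eqref{eq:ag2} conditional on $v$ and using \eqref{eq:ag1}, we obtain
\begin{equation}
\E_v\big[\partial_{l,a}R_\omega(\lambda)\big]\le2\eta.
\label{eq:both}
\end{equation}

It remains to replace $\lambda$ by $\mu_\omega=(\mu_{v_1(\omega)},\dots,\mu_{v_q(\omega)})$. Average \eqref{eq:ag2} over $a\sim\mu_v$ and use $|R_\omega|\le q$. For every $\omega$ and $l$, this gives
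\[
2K\,\E\big[\|\lambda_l-\mu_{v_l(\omega)}\|_2^2\,\big|\,\omega\big]\le\eta+2q\le4q.
\]
By the Cauchy--Schwarz inequality,
\[
\E\big[\|\lambda_l-\mu_{v_l(\omega)}\|_1\,\big|\,\omega\big]\le\sqrt{2pq/K}\le\gamma/(4q^3).
\]
The function $R_\omega$ is $q$-Lipschitz in the $\ell_1$ norm in each of its $q$ arguments. So \eqref{eq:both} implies
\[
\E_v\big[\partial_{l,a}R_\omega(\mu_\omega)\big]\le2\eta+2q^2\cdot\frac{\gamma}{4q^3}=\frac\gamma q.
\]
Differentiating \eqref{eq:PsiR} gives
\begin{multline*}
\langle\nabla_{\mu_v}\Psi,e_a-\mu_v\rangle\\
=2^\ell q\,\Pr[v_l(\omega)=v]\;\E_v\big[\partial_{l,a}R_\omega(\mu_\omega)\big].
\end{multline*}
For each slot, the block index is uniform. For a table slot, the point is also uniform and is independent of the block index. Hence $\Pr[v_l(\omega)=v]\le2^{-\ell}/w_v$, and \eqref{eq:stat} follows. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:upper}}
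Changing the agents' policies one at a time in \eqref{eq:pot} shows that $\Phi$ varies by at most $nH$. Let $D$ be a common denominator of the input numbers. Under deterministic policies, all values are integer multiples of $D^{-(n+1)H-1}$, so they have polynomially many bits.

Fix a deterministic $\pi_{-i}$. For a history $h$ and an action $u$ of agent $i$, let $\bar r(h,u)$ be the expected current reward on the event that $h$ occurs, when agent $i$ plays the actions recorded in $(h,u)$. It is a sum over joint trajectories. A best response is given by the first maximizers in
\[
B(h)=\max_u\Big[\bar r(h,u)+\sum_{h'}B(h')\Big],
\]
where $h'$ ranges over the one-step extensions of $(h,u)$, and $B=0$ at time $H$. This recursion runs in polynomial space, given oracle access to $\pi_{-i}$.

\emph{Approximate NE.} Start from a fixed deterministic policy. In each round, the first agent that can gain more than $\varepsilon$ switches to the best response above. Each round raises $\Phi$ by more than $\varepsilon$, so there are at most $nH/\varepsilon$ rounds. We never store the policies. A query to the policy of round $t+1$ is answered in polynomial space by recursive queries to that of round $t$. The depth of the recursion is polynomial, so the total space is polynomial.

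\emph{Exact NE.} Run the same procedure with $\varepsilon=0$, and store the policies. Each round takes exponential time and raises $\Phi$ by at least $D^{-(n+1)H-1}$. The procedure therefore ends in exponential time.

\emph{Small advantages.} Consider the policies that, at each history $h$, play a designated action $u(h)$ with probability $1-\varepsilon/H$ and a uniform action otherwise. Their values again have a common denominator with polynomially many bits, and best responses within this class are found by backward induction. The same procedure thus finds an exact equilibrium within the class in exponential time.

Under this equilibrium, every feasible history has positive probability. So $u(h)$ maximizes $Q_i^\pi(h,\cdot)$, since otherwise changing $u(h)$ alone would be an improvement. As $Q_i^\pi\in[0,H]$, every advantage is at most $(\varepsilon/H)H=\varepsilon$.

\emph{Fixed-delay sharing.} It suffices to maximize $\Phi$ over the deterministic policies, or over the class just described, because a maximizer is an equilibrium within its class. We follow \cite{NMT}. A policy assigns to each record $c^k$ a \emph{prescription}, which gives each agent's designated action as a function of its last $\Delta$ steps of private information. A prescription has polynomial length.

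The records form a tree, and the probability of a trajectory depends only on the prescriptions along its own branch. Hence $\max\Phi$ is computed by a recursion of depth $H$, which alternates a maximum over prescriptions with a sum over extensions of the record. Only the current branch is stored, so polynomial space suffices. A query is answered by following its record from the root and taking the first maximizer at each step. One agent is the special case $n=1$, $\Delta=1$. \hfill$\blacksquare$

\end{document}
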